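\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\title{A Short Proof of the Last-Iterate Rate of Stochastic Proximal Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vaidyan, Friedlander and Alacaoglu proved that the last iterate of proximal stochastic gradient descent converges at the rate $O(\ln(T+1)/\sqrt T)$ when the components are convex and smooth, with no uniform bound on the variance. We prove their theorem in about a page, with smaller constants and without the term involving the initial objective gap. After a constant is added to the objective, each stochastic step satisfies the inequality of the deterministic proximal gradient method up to a single factor. The theorem then follows from the monotonicity of one scalar sequence. The same argument recovers their rates for the randomized incremental proximal method, the stochastic proximal point method and BlockProx.
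\end{abstract}

\section{Introduction}

Many learning problems ask for the minimum of an expected loss plus a penalty or a constraint:
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ h(x):=f(x)+g(x),\qquad f(x)=\E_{i\sim D}[f_i(x)].
\end{equation}
Here the $f_i$ are convex and $L$-smooth, and $g$ is convex. Proximal stochastic gradient descent (SGD) draws independent samples $i_t\sim D$ and sets
\begin{equation}\label{eq:spgd}
x_{t+1}=\prox_{\tau g}\bigl(x_t-\tau\nabla f_{i_t}(x_t)\bigr),\tag{SPGD}
\end{equation}
where $\prox_{\tau g}(y)$ is the minimizer of $g+\frac1{2\tau}\|\cdot-y\|^2$.

\paragraph{A classical example.}
In the Lasso, $f_i$ is a squared residual and $g$ is a multiple of the $\ell_1$ norm. Averaging the iterates can destroy their sparsity, so one wants a guarantee for the last one. The variance of $\nabla f_i(x)$ typically grows like $\|x\|^2$, so the guarantee should not require it to be bounded.

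\medskip
\citet[Theorem~3.1]{VFA} obtained such a guarantee. Let $D_*$ be the distance from $x_0$ to the solution set and $\sigma_*^2$ the second moment of $\nabla f_i$ at a solution. For $\tau=1/(3L\sqrt T)$, they showed that
\begin{equation}\label{eq:source}
\E[h(x_{T+1})-h^*]\le\frac9{\sqrt T}\Bigl[LD_*^2+\frac{h(x_0)-h^*}{\sqrt T}+\frac{\sigma_*^2}{L}\Bigl(\frac1T+4\ln(T+1)\Bigr)\Bigr].
\end{equation}
Their proof compares the iterates with an auxiliary sequence of convex combinations. It tunes a sequence of weights so that a double sum cancels, and then estimates those weights through the Gamma function. We show that all three steps can be avoided.

This paper makes the following contributions.
\begin{itemize}
\item We give a short proof of a bound that implies \eqref{eq:source} for every $T\ge1$, under the same assumptions and with the same step size (Theorem~\ref{thm:spgd}). The bound is finite even when $h(x_0)=+\infty$.
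\item For $g=\sum_{j=1}^m g_j$, we do the same for the randomized incremental proximal method of \citet{Bertsekas},
\begin{equation}\label{eq:ripm}
x_{t+1}=\prox_{\tau m g_{j_t}}\bigl(x_t-\tau\nabla f_{i_t}(x_t)\bigr),\tag{RIPM}
\end{equation}
in which the pairs $(i_t,j_t)$ are i.i.d., $i_t\sim D$, and $j_t$ is uniform on $\{1,\dots,m\}$ (Theorem~\ref{thm:ripm}). The rates for the stochastic proximal point method and BlockProx take a few more lines.
\end{itemize}

\paragraph{A note on presentation.}
Sections~\ref{sec:spgd} and~\ref{sec:ripm} state the results and explain the ideas. The whole proof of the main theorem consists of Appendix~\ref{app:spgd} and the textbook facts at the start of Section~\ref{sec:variance}. Appendix~\ref{app:ripm} is needed only for the extensions.

\section{Problem setting and main assumptions}

We use the hypotheses of \citet{VFA}. The point $x_0\in\R^n$ is deterministic, $f$ is finite, and $\E[\nabla f_i(x)]=\nabla f(x)$ for all $x$.

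\begin{assumption}\label{as:main}
\hfill
\begin{enumerate}
\item Each $f_i\colon\R^n\to\R$ is convex, and $\nabla f_i$ is $L$-Lipschitz, where $L>0$.
\item The function $g\colon\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex.
\item Problem \eqref{eq:problem} has a solution $x^*$ with $\sigma_*^2:=\E\|\nabla f_i(x^*)\|^2<\infty$.
\end{enumerate}
\end{assumption}

The second assumption is used only in Section~\ref{sec:ripm}.

\begin{assumption}\label{as:sum}
We have $g=\sum_{j=1}^m g_j$, where each $g_j\colon\R^n\to\R$ is convex and $L_g$-Lipschitz.
\end{assumption}

\paragraph{Notation.}
Let $h^*=h(x^*)$. Let $x^\circ$ be the solution nearest to $x_0$, so that $D_*=\|x_0-x^\circ\|$. We write $x_+$ for the random outcome of one step from a fixed point $x$. For a step size $\tau<1/L$ and a noise level $\sigma\ge0$, define
\begin{equation}\label{eq:def}
\phi(x):=h(x)-h^*+\frac{\sigma^2}{2L}\ \ge0,\qquad \mu:=\frac{4\tau L}{1-\tau L}.
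\end{equation}
For \eqref{eq:spgd} the noise level will be $\sigma=\sigma_*$.

\subsection{Variance control via co-coercivity}\label{sec:variance}

Every convex function $\psi\colon\R^n\to\R$ with $L$-Lipschitz gradient satisfies
\begin{equation}\label{eq:smooth}
\frac1{2L}\|\nabla\psi(z)-\nabla\psi(x)\|^2\le\psi(z)-\psi(x)-\langle\nabla\psi(x),z-x\rangle\le\frac L2\|z-x\|^2
\end{equation}
for all $x,z$ \citep[Theorem~2.1.5]{Nesterov}. This applies to each $f_i$ and to $f$. Put
\[
B(z,x):=f(z)-f(x)-\langle\nabla f(x),z-x\rangle\ge0 .
\]
Then
\begin{equation}\label{eq:coco}
\E\|\nabla f_i(z)-\nabla f_i(x)\|^2\le2L\,B(z,x)\qquad\text{and}\qquad B(z,x^*)\le h(z)-h^*.
\end{equation}
The first inequality is the expectation of the left half of \eqref{eq:smooth} with $\psi=f_i$. The second is the subgradient inequality for $-\nabla f(x^*)\in\partial g(x^*)$.

The usual way to use \eqref{eq:coco} is to compare $\nabla f_i(x_t)$ directly with $\nabla f_i(x^*)$; see, for example, \citet{Khaled}. In a one-step estimate against a reference point $z$, this creates an error proportional to $h(x_t)-h^*$. The error changes with $t$, and the rest of the proof must cancel it.

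We pass from $x_t$ to $x^*$ by way of $z$. The first leg costs a multiple of $B(z,x_t)$. This is exactly the quantity that the usual proof discards when it invokes convexity, so the cost is already covered. The second leg, together with the noise at $x^*$, costs a multiple of $\phi(z)$. The error therefore depends on the reference point alone.

\subsection{Related work}

Table~\ref{tab} compares the last-iterate analyses of \eqref{eq:spgd} that are closest to this one.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{llll}
\toprule
 & Error in one step & Reference points & Summation\\
\midrule
\citet{LiuZhou} & assumed variance bound & moving convex combinations & weighted\\
\citet{CR} & assumed variance bounds & proximal points of $h$ & Moreau envelope potential\\
\citet{VFA,VAF} & gap at $x_t$, plus a constant & moving convex combinations & weighted\\
This paper & a factor on $\phi(z)$ & a solution or a past iterate & unweighted\\
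\bottomrule
\end{tabular}
\caption{Ingredients of last-iterate proofs for proximal SGD.}\label{tab}
\end{table}

\subsubsection{SGD world}

The moving reference points are due to \citet{ZG}. They were used under bounded variance by \citet{LiuZhou}, and under Assumption~\ref{as:main} with $g=0$ by \citet{Attia} and \citet{Garrigos}. After proving \eqref{eq:source}, \citet{VAF} generalized this construction to decreasing step sizes, and removed the logarithm for a suitable schedule.

\citet{CR} found the exact worst case of proximal SGD, given a bound on the noise at each iteration. Their proof uses a Moreau envelope and a sum-of-squares identity. Under Assumption~\ref{as:main} the noise depends on the trajectory, so a further argument is needed to pass from their theorem to \eqref{eq:source}.

Our proof builds on two earlier ideas. The first is the comparison of successive suffix averages, with a past iterate as reference point, which we take from \citet{SZ}. It was adapted to realizable least squares by \citet{Evron}, where the recursion is multiplicative, and to smooth convex losses with $g=0$ by \citet[Appendix~D]{Attia}.

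The second idea is to retain the co-coercivity term between the iterate and the reference point, as \citet{Attia} do. The nearest precedent that we know for Lemma~\ref{lem:step} is in \citet[proof of Lemma~3]{SK}. For $g=0$, they bound the one-step growth of $\E\|x_t-z\|^2$ in terms of the gap at $z$ and $\sigma_*^2$.

Lemma~\ref{lem:step} allows a regularizer and keeps the full objective value at the new iterate. The shift in \eqref{eq:def} then removes the additive noise term. Together these two points reduce the suffix argument to a monotonicity statement.

\subsubsection{Proximal point world}

For \eqref{eq:ripm}, we follow \citet{Bertsekas} and \citet{VFA} in using Lipschitz continuity to separate the sampled regularizer from the next iterate. BlockProx and its blockwise comparison with \eqref{eq:ripm} are due to \citet{Lin}. The rates in Section~\ref{sec:ripm} are those of \citet{VFA}. Our contribution there is the proofs and the explicit bounds.

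\section{Proximal SGD}\label{sec:spgd}

\subsection{Statement of the result}

\begin{theorem}[Last-iterate convergence]\label{thm:spgd}
Under Assumption~\ref{as:main}, run \eqref{eq:spgd} with $\tau=1/(3L\sqrt T)$, where $T\ge1$. Then
\[
\E[h(x_{T+1})-h^*]\le\frac1{\sqrt T}\Bigl[\frac92LD_*^2+\frac{4\sigma_*^2}{L}\ln(T+1)\Bigr].
\]
\end{theorem}

In \eqref{eq:source} these two terms have coefficients $9$ and $36$, and the other terms are nonnegative. Hence Theorem~\ref{thm:spgd} implies \eqref{eq:source}.

\subsection{Proof setup}

The theorem follows from two lemmas, both proved in Appendix~\ref{app:spgd}.

\subsubsection{One-iteration analysis}

\begin{lemma}[Per-iteration progress]\label{lem:step}
Under Assumption~\ref{as:main}, let $0<\tau\le1/(3L)$ and $\sigma=\sigma_*$. For all $x\in\R^n$ and $z\in\dom g$, one step of \eqref{eq:spgd} satisfies
\begin{equation}\label{eq:P}
\E\Bigl[\phi(x_+)+\frac1{2\tau}\|x_+-z\|^2\Bigr]\le(1+\mu)\,\phi(z)+\frac1{2\tau}\|x-z\|^2.\tag{P}
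\end{equation}
\end{lemma}

With $\mu$ replaced by $0$, this is the familiar inequality for a deterministic proximal gradient step. The factor $1+\mu$ accounts for the whole effect of sampling.

\subsubsection{Last-iterate reduction}

The second lemma uses no property of the algorithm other than \eqref{eq:P}.

\begin{lemma}[Last-iterate reduction]\label{lem:last}
Let $\sigma\ge0$ and $0<\tau\le1/(3L)$, and put $\theta=\mu/(1+\mu)$. Let $(x_t)$ be generated by independent repetitions of a random step that satisfies \eqref{eq:P} for all $x\in\R^n$ and $z\in\dom g$. Then, for every $K\ge1$,
\begin{equation}\label{eq:power}
\E\phi(x_K)\le K^\theta\Bigl[\frac{D_*^2}{2\tau K}+(1+\mu)\frac{\sigma^2}{2L}\Bigr].
\end{equation}
In particular, if $T\ge1$, $\tau\le1/(3L\sqrt T)$ and $K\le T+1$, then
\begin{equation}\label{eq:log}
\E[h(x_K)-h^*]\le\frac{3D_*^2}{2\tau K}+3\tau\sigma^2(1+2\ln K).
\end{equation}
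\end{lemma}

To see the idea, let $A_k$ be the mean of $\E\phi(x_t)$ over the last $k$ iterates. Telescoping \eqref{eq:P} from a past iterate shows that $k^\theta A_k$ is nondecreasing in $k$. The last value $A_1$ is therefore at most $K^\theta$ times the overall mean $A_K$. The logarithm appears when the shift is undone, since $K^\theta-1$ is of order $\theta\ln K$.

\subsection{Corollary for projected SGD}

Taking $g$ to be the indicator function of a set gives the following special case of Theorem~\ref{thm:spgd}.

\begin{corollary}[Projected SGD]
Let Assumption~\ref{as:main} hold with $g$ the indicator of a nonempty closed convex set $C$. From any $x_0\in\R^n$, feasible or not, projected SGD with $\tau=1/(3L\sqrt T)$ satisfies
\[
\E f(x_{T+1})-\min_C f\le\frac1{\sqrt T}\Bigl[\frac92LD_*^2+\frac{4\sigma_*^2}{L}\ln(T+1)\Bigr].
\]
\end{corollary}

\section{Randomized incremental proximal method}\label{sec:ripm}

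The results of this section are proved in Appendix~\ref{app:ripm}.

\subsection{Statement of the result}

\begin{theorem}[Last-iterate convergence, incremental proximal]\label{thm:ripm}
Under Assumptions~\ref{as:main} and~\ref{as:sum}, run \eqref{eq:ripm} with $\tau=1/(5L\sqrt T)$, where $T\ge1$. Then
\[
\E[h(x_{T+1})-h^*]\le\frac1{\sqrt T}\Bigl[\frac{15}2LD_*^2+\frac{12}5\cdot\frac{\sigma_*^2+4m^2L_g^2}{L}\ln(T+1)\Bigr].
\]
\end{theorem}

This implies Theorem~4.1 of \citet{VFA}, which has the same step size, coefficients $10$ and $40$, and two further nonnegative terms.

\subsection{Proof setup}

A step of \eqref{eq:ripm} is a step of \eqref{eq:spgd} for the regularizer $mg_j$. This differs from $g$ by a $2mL_g$-Lipschitz function, which enters the estimate in the same way as extra gradient noise. Thus \eqref{eq:P} holds with a larger shift, and Lemma~\ref{lem:last} applies as it stands.

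\begin{lemma}[Per-iteration progress, incremental proximal]\label{lem:ripm}
Under Assumptions~\ref{as:main} and~\ref{as:sum}, let $0<\tau\le1/(5L)$ and $\sigma^2=\sigma_*^2+4m^2L_g^2$. Then one step of \eqref{eq:ripm} satisfies \eqref{eq:P} for all $x,z\in\R^n$.
\end{lemma}

\subsection{Corollary for the stochastic proximal point method}

\begin{corollary}[Stochastic proximal point]\label{cor:spp}
Let $g_1,\dots,g_m$ be convex and $L_g$-Lipschitz, and suppose that $h=\frac1m\sum_jg_j$ has a minimizer. Let $x_{t+1}=\prox_{\tau g_{j_t}}(x_t)$ with independent uniform indices $j_t$ and $\tau=1/\sqrt{T+1}$, where $T\ge1$. Then
\[
\E[h(x_{T+1})-h^*]\le\frac{\frac32D_*^2+12L_g^2\bigl(1+2\ln(T+1)\bigr)}{\sqrt{T+1}}.
\]
\end{corollary}

\subsection{Extension to BlockProx}

Suppose that $x$ consists of blocks $x^{(1)},\dots,x^{(N)}$, one for each node of a network, and that $f(x)=\sum_b\ell_b(x^{(b)})$ with each $\ell_b$ convex and $L$-smooth. In a step of BlockProx \citep{Lin}, each node $b$ draws its own uniform index $j$, independently of the past. It then replaces $x^{(b)}$ by block $b$ of $\prox_{\tau mg_j}(x-\tau\nabla f(x))$. When $g_j$ does not depend on $x^{(b)}$, this is a plain gradient step on that block.

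\begin{theorem}[Last-iterate convergence, BlockProx]\label{thm:block}
Let Assumption~\ref{as:sum} hold and let $h$ have a minimizer. For $T\ge1$, BlockProx with $\tau=1/(3L\sqrt T)$ satisfies
\[
\E[h(x_T)-h^*]\le\frac1{\sqrt T}\Bigl[\frac92LD_*^2+\frac{m^2L_g^2}{L}(1+2\ln T)\Bigr].
\]
\end{theorem}

\section{Conclusions and perspectives}

All the convergence rates of \citet{VFA} follow from the single inequality \eqref{eq:P}. The algorithms differ in the constant added to the objective and in the admissible step size. To treat another method in this way, it suffices to check \eqref{eq:P} for one step.

The argument is designed for small constant step sizes. It does not give the exact constants of \citet{CR} or the results of \citet{VAF} for decreasing steps. When $\tau$ is a fixed multiple of $1/L$, the factor $K^\theta$ in \eqref{eq:power} is polynomial, whereas \citet{SK} lose only logarithmic factors for $g=0$. A comparably short proof in that regime, with a regularizer, would be of interest.

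\begin{thebibliography}{99}

\bibitem[Attia et~al.(2025)]{Attia}
A.~Attia, M.~Schliserman, U.~Sherman, and T.~Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. In \emph{NeurIPS}, 2025. arXiv:2507.11274.

\bibitem[Bertsekas(2011)]{Bertsekas}
D.~P. Bertsekas. Incremental proximal methods for large scale convex optimization. \emph{Mathematical Programming}, 129:163--195, 2011.

\bibitem[Condat and Richt\'arik(2026)]{CR}
L.~Condat and P.~Richt\'arik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.

\bibitem[Evron et~al.(2025)]{Evron}
I.~Evron, R.~Levinstein, M.~Schliserman, U.~Sherman, T.~Koren, D.~Soudry, and N.~Srebro. Better rates for random task orderings in continual linear models. arXiv preprint, 2025.

\bibitem[Garrigos et~al.(2025)]{Garrigos}
G.~Garrigos, D.~Cortild, L.~Ketels, and J.~Peypouquet. Last-iterate complexity of SGD for convex and smooth stochastic problems. arXiv:2507.14122, 2025.

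\bibitem[Khaled et~al.(2023)]{Khaled}
A.~Khaled, O.~Sebbouh, N.~Loizou, R.~M. Gower, and P.~Richt\'arik. Unified analysis of stochastic gradient methods for composite convex and smooth optimization. \emph{Journal of Optimization Theory and Applications}, 2023. arXiv:2006.11573.

\bibitem[Lin et~al.(2025)]{Lin}
Y.~Lin, Y.~Kuang, A.~Alacaoglu, and M.~P. Friedlander. Decentralized optimization with topology-independent communication. arXiv preprint, 2025.

\bibitem[Liu and Zhou(2024)]{LiuZhou}
Z.~Liu and Z.~Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. In \emph{ICLR}, 2024. arXiv:2312.08531.

\bibitem[Nesterov(2018)]{Nesterov}
Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, second edition, 2018.

\bibitem[Schliserman and Koren(2026)]{SK}
M.~Schliserman and T.~Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.

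\bibitem[Shamir and Zhang(2013)]{SZ}
O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In \emph{ICML}, 2013. arXiv:1212.1824.

\bibitem[Vaidyan et~al.(2026a)]{VFA}
K.~K.~T. Vaidyan, M.~P. Friedlander, and A.~Alacaoglu. Convergence rate of the last iterate of stochastic proximal algorithms. arXiv:2602.05489, 2026.

\bibitem[Vaidyan et~al.(2026b)]{VAF}
K.~K.~T. Vaidyan, A.~Alacaoglu, and M.~P. Friedlander. Last-iterate convergence of stochastic gradient methods for unbounded problems. arXiv:2611.07334, 2026.

\bibitem[Zamani and Glineur(2025)]{ZG}
M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. \emph{SIAM Journal on Optimization}, 2025.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:spgd}}\label{app:spgd}

\subsection{One iteration}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
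Let $\xi=\nabla f_i(x)-\nabla f(x)$, which has mean zero, and split
\begin{equation}\label{eq:split}
\nabla f_i(x)=\bigl[\nabla f_i(x)-\nabla f_i(z)\bigr]+\bigl[\nabla f_i(z)-\nabla f_i(x^*)\bigr]+\nabla f_i(x^*).
\end{equation}
By $\|u+v+w\|^2\le2\|u\|^2+4\|v\|^2+4\|w\|^2$ and \eqref{eq:coco},
\begin{equation}\label{eq:var}
\E\|\xi\|^2\le\E\|\nabla f_i(x)\|^2\le4LB(z,x)+8L\bigl(h(z)-h^*\bigr)+4\sigma_*^2=4LB(z,x)+8L\phi(z).
\end{equation}

Put $d=x_+-x$ and $\Delta=\frac1{2\tau}\bigl(\|x-z\|^2-\|x_+-z\|^2\bigr)$, so that $\frac1\tau\langle d,z-x_+\rangle=\Delta-\frac1{2\tau}\|d\|^2$. The optimality condition of the proximal step is $-\nabla f_i(x)-d/\tau\in\partial g(x_+)$. This condition and the upper bound in \eqref{eq:smooth} give, respectively,
\begin{align*}
g(x_+)&\le g(z)+\langle\nabla f_i(x),z-x_+\rangle+\Delta-\tfrac1{2\tau}\|d\|^2,\\
f(x_+)&\le f(x)+\langle\nabla f(x),d\rangle+\tfrac L2\|d\|^2=f(z)-B(z,x)-\langle\nabla f(x),z-x_+\rangle+\tfrac L2\|d\|^2.
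\end{align*}
Add the two lines and use $\frac1{2\tau}-\frac L2=\frac{2L}\mu$:
\begin{equation}\label{eq:path}
h(x_+)-\Delta\le h(z)-B(z,x)+\langle\xi,z-x\rangle-\langle\xi,d\rangle-\frac{2L}{\mu}\|d\|^2.
\end{equation}
The last two terms sum to at most $\frac\mu{8L}\|\xi\|^2$, by Young's inequality. Since $\phi-h$ is constant, taking expectations and using \eqref{eq:var} yields
\[
\E[\phi(x_+)-\Delta]\le(1+\mu)\phi(z)-\Bigl(1-\frac\mu2\Bigr)B(z,x).
\]
This proves \eqref{eq:P}, because $\tau L\le1/3$ gives $\mu\le2$.
\end{proof}

\subsection{Reduction to the last iterate}

\begin{proof}[Proof of Lemma~\ref{lem:last}]
Conditionally on $x_0,\dots,x_t$, we may apply \eqref{eq:P} with $x=x_t$ and any $z\in\dom g$ determined by these points. Taking $z=x^\circ$ shows, by induction, that $a_t:=\E\phi(x_t)$ and $\E\|x_t-x^\circ\|^2$ are finite for all $t\ge1$.

Let $A_k=(a_{K-k+1}+\dots+a_K)/k\ge0$ for $1\le k\le K$. Average the expectation of \eqref{eq:P} over $0\le t<K$ with $z=x^\circ$, and then over $K-k\le t<K$ with $z=x_{K-k}$. The distances telescope in both cases, leaving
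\begin{equation}\label{eq:means}
A_K\le\frac{D_*^2}{2\tau K}+(1+\mu)\frac{\sigma^2}{2L},\qquad A_k\le(1+\mu)\,a_{K-k}\quad(1\le k<K).
\end{equation}
The second inequality says that $a_{K-k}\ge(1-\theta)A_k$. With Bernoulli's inequality for $\theta\in(0,1)$, it gives
\[
A_{k+1}=\frac{kA_k+a_{K-k}}{k+1}\ge\Bigl(1-\frac\theta{k+1}\Bigr)A_k\ge\Bigl(\frac k{k+1}\Bigr)^{\theta}A_k.
\]
Thus $k^\theta A_k$ is nondecreasing, and $a_K=A_1\le K^\theta A_K$. The first inequality in \eqref{eq:means} now gives \eqref{eq:power}.

For \eqref{eq:log}, note that $\theta=\frac{4\tau L}{1+3\tau L}\le\frac4{3(\sqrt T+1)}\le\frac4{3\sqrt K}$ and $\ln K\le\frac2e\sqrt K$. Hence $\theta\ln K\le\frac8{3e}<1$. Since $e^y\le1+2y$ on $[0,1]$ and $(1+\mu)\theta=\mu\le6\tau L$, we get
\[
K^\theta\le1+2\theta\ln K\le3,\qquad(1+\mu)K^\theta-1\le6\tau L\,(1+2\ln K).
\]
Subtract $\sigma^2/(2L)$ from both sides of \eqref{eq:power} and insert these two bounds.
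\end{proof}

\subsection{The main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:spgd}]
By Lemma~\ref{lem:step}, the bound \eqref{eq:log} holds with $\sigma=\sigma_*$ and $K=T+1$. Substitute $\tau=1/(3L\sqrt T)$, and use $K\ge T$ and $1\le2\ln(T+1)$.
\end{proof}

\section{Proofs for Section~\ref{sec:ripm}}\label{app:ripm}

\begin{proof}[Proof of Lemma~\ref{lem:ripm}]
Define $\xi$, $d$ and $\Delta$ as in Appendix~\ref{app:spgd}. Inequality \eqref{eq:path} holds for each sample, and its derivation does not involve $x^*$. It therefore applies to the regularizer $mg_j$:
\begin{equation}\label{eq:pathj}
f(x_+)+mg_j(x_+)-\Delta\le f(z)+mg_j(z)-B(z,x)+\langle\xi,z-x\rangle-\langle\xi,d\rangle-\frac{2L}\mu\|d\|^2.
\end{equation}
Let $G=2mL_g$ and add the Lipschitz bound $(g-mg_j)(x_+)\le(g-mg_j)(x)+G\|d\|$. The terms containing $d$ on the right then sum to at most $\frac\mu{8L}(\|\xi\|+G)^2$. At the fixed points $x$ and $z$, the mean of $mg_j$ is $g$. Hence
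\[
\E[\phi(x_+)-\Delta]\le\phi(z)-B(z,x)+\frac\mu{8L}\E(\|\xi\|+G)^2.
\]
Apply $\|u+v+w\|^2\le3(\|u\|^2+\|v\|^2+\|w\|^2)$ to \eqref{eq:split}. By \eqref{eq:coco},
\begin{align*}
\E(\|\xi\|+G)^2\le\tfrac43\E\|\xi\|^2+4G^2&\le8LB(z,x)+8L\bigl(h(z)-h^*\bigr)+4\sigma_*^2+4G^2\\
&=8L\bigl(B(z,x)+\phi(z)\bigr).
\end{align*}
Thus $\E[\phi(x_+)-\Delta]\le(1+\mu)\phi(z)-(1-\mu)B(z,x)$, and $\tau L\le1/5$ gives $\mu\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ripm}]
By Lemma~\ref{lem:ripm}, the bound \eqref{eq:log} holds with $\sigma^2=\sigma_*^2+4m^2L_g^2$ and $K=T+1$. Substitute $\tau=1/(5L\sqrt T)$ and simplify as in the proof of Theorem~\ref{thm:spgd}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spp}]
The method is \eqref{eq:ripm} with $f_i=0$ and the $(L_g/m)$-Lipschitz components $g_j/m$. Any $L>0$ is admissible, and we take $L=1/5$. Lemma~\ref{lem:ripm} then applies with $\sigma=2L_g$, and \eqref{eq:log} with $K=T+1$ is the claim.
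\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Fix $x$ and $z$. Let $x_+$ be a step of \eqref{eq:ripm} with the exact gradient of the $L$-smooth function $f$, and put $\delta=(\E\|x_+-x\|^2)^{1/2}$. In \eqref{eq:pathj} we have $\xi=0$ and $g_j(x_+)\ge g_j(x)-L_g\|d\|$. Therefore
\begin{equation}\label{eq:block}
\E[f(x_+)-\Delta]+g(x)\le h(z)+mL_g\delta-\frac{2L}\mu\delta^2.
\end{equation}
Each of $f(x_+)$, $\Delta$ and $\|d\|^2$ is a sum of terms that depend on one block of $x_+$. Each block has the same distribution under a BlockProx step. So \eqref{eq:block} remains true when $x_+$ denotes the BlockProx step. For that step, add $\E g(x_+)\le g(x)+mL_g\delta$ to obtain
\[
\E[h(x_+)-\Delta]\le h(z)+2mL_g\delta-\frac{2L}\mu\delta^2\le h(z)+\mu\,\frac{m^2L_g^2}{2L}.
\]
With $\sigma=mL_g$, the last term is at most $\mu\phi(z)$, so \eqref{eq:P} holds. The claim is \eqref{eq:log} with $K=T$.
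\end{proof}

\end{document}
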